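# Size generalization from well-covered random-walk subgraphs, without homophily or mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) are often trained on subgraphs induced by short random walks in a large host graph, and then used on much larger subgraphs. We prove a size generalization bound for this setting that does not depend on the test length.

The task is node classification at a uniformly random position of the walk. We cover the usual graph convolutional network (GCN) on any regular host. On arbitrary hosts we cover mean-aggregation networks that weight each neighbour by its visit count divided by its host degree. For a depth-$l$ network with bounded features and bounded product of layer norms, the expected difference between subgraph and host outputs is $O(l/\sqrt k)$ on nodes whose neighbourhood was visited at least $k$ times, suitably weighted. Nothing is assumed about the labels or the mixing time. Consequently, at fixed depth, norms, margin and accuracy, a training length of order $\operatorname{tr}P^2$ suffices for every larger length, where $P$ is the transition matrix. This is $n/d$ for a $d$-regular host on $n$ nodes.

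For regular hosts of degree at least three we also prove a converse. Size generalization holds for all bounded networks if and only if an explicit spectral quantity diverges at most nodes.

## Lay Summary

A model for a very large network may be trained on small pieces, collected by following links at random. When does it keep working on bigger pieces? For models that average over neighbours, we show that it is enough for the small pieces to revisit the surroundings of their own nodes many times. This can be checked on the training data. When every node has the same number of links, at least three, it is also necessary if the guarantee is to cover all such models.

## Preface

The sampling model and the question come from Sales [1]. The new results are stated in Chapter 3 and proved in Chapters 3 to 6. Borrowed ideas are credited in Chapter 2.

# Chapter 1. The learning task for random-walk subgraphs

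## 1.1 Graph preliminaries

The host $G$ is finite, simple and connected, with $n\ge2$ nodes, degrees $d_v$ and neighbourhoods $\mathcal N(v)$. Let $\mathrm{vol}=\sum_vd_v$. The simple random walk has transition matrix $P$ and stationary distribution $\pi(v)=d_v/\mathrm{vol}$. Each node has a feature vector with $|x_v|\le B$ and a label $y_v$. All vector norms are Euclidean.

Let $X_0,\dots,X_M$ be a stationary walk, with $M\ge1$, and put $T=M+1$. We use the following constructs:

- $c(v)$ is the number of visits to $v$, and $R$ is the set of visited nodes.
- $G_M$ is the subgraph induced by $R$, and $G_\infty=G$.
- The test node is $o=X_t$, with $t$ uniform in $\{0,\dots,M\}$. It has law $\pi$ for every $M$. For $M=\infty$ we draw $o$ from $\pi$.

**Definition 1.1 (Coverage).** Put $r=\operatorname{tr}P^2=\sum_v\sum_{u\sim v}1/(d_ud_v)$ and $s=r/\mathrm{vol}$. The coverage of $v$ is
$$K(v)=K_M(v)=\sum_{t=0}^Ma_v(X_t),\qquad a_v(z)=\frac{\mathbf 1\{z\sim v\}}{s\,d_vd_z}.$$

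If $G$ is $d$-regular, then $r=n/d$ and $a_v=\mathbf 1_{\mathcal N(v)}$. In that case $K(v)$ counts the visits to $\mathcal N(v)$, so it is at least the degree of $v$ in $G_M$.

## 1.2 Networks and losses

An $l$-layer network $f$ with aggregation matrix $S$ computes
$$h_0(v)=x_v,\qquad h_j(v)=\Phi_j\big(h_{j-1}(v),(Sh_{j-1})(v)\big),$$
and outputs $h_l(v)$. We assume $\Phi_j(0,0)=0$ and
$$|\Phi_j(a,b)-\Phi_j(a',b')|\le\alpha_j|a-a'|+\beta_j|b-b'|,$$
and we write $\Lambda=\prod_j(\alpha_j+\beta_j)$. A ReLU GCN [2] has $\Lambda=\prod_j\|W_j\|_2$. We consider two settings.

- **Regular setting.** $G$ is $d$-regular with $d\ge2$. On an input graph $H$, put $D=1+\deg_H$. Then $S$ is the GCN matrix $\tilde L_H$, with entries $1/\sqrt{D(u)D(v)}$ when $u=v$ or $u\sim v$. The network sees only the induced subgraph.
- **Weighted setting.** $G$ is arbitrary. On $G$ we take $S=P$. On $G_M$, the row $S(v,\cdot)$ is the probability vector on $\mathcal N(v)$ proportional to $c(u)/d_u$.

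Write $f_H(v)$ for the output at $v$ on input $H$. The margin loss at length $M$ is
$$L_{M,\gamma}(f)=\Pr\Big[f_{G_M}(o)[y_o]\le\gamma+\max_{y\ne y_o}f_{G_M}(o)[y]\Big].$$

Throughout, $C$ and the constants hidden in $\lesssim$ and $\asymp$ are absolute.

# Chapter 2. Towards a theory for all test sizes

PAC-Bayes bounds for GNNs [3, 4] compare training and test losses under one distribution. Sales [1] asked for a comparison between walk lengths $N$ and $M\gg N$. The bound in that thesis is for graph-level prediction on regular hosts. It requires the entire long walk to stay within one label class with high probability, so it needs homophily and it limits $M$. Heterophily, irregular hosts, and conditions that can be checked without access to the host were left open. We address these three questions for node-level prediction.

Transferability theory compares GNN outputs across sizes using graphons, latent position models or independent sampling of nodes [5–9]. For latent position graphs, the known GCN rate is the inverse square root of the degree; see the summary in [9]. Local limits give convergence guarantees for training on sampled neighbourhoods [10], while a change in local structure can defeat size generalization [11]. GraphSAINT [12] trains on random-walk subgraphs, and its analysis treats each aggregation separately. To our knowledge, no earlier result bounds the error of a deep network on such subgraphs without a model for the host or a mixing assumption.

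The difficulty is that a walk may remain in one part of a neighbourhood for a long time. Descriptions of the visited set usually exclude this through mixing or quasirandomness [13, 14]. We show that it is atypical on every graph.

Our proof uses several known ideas. Lemma 4.1 is a variant of Foster's theorem [15]. Nachmias and Peres [16] used that theorem to study spanning trees of regular graphs without mixing assumptions. Comparison of local times through effective resistance appears in [17]. Lemma 4.2 uses the forward-backward martingale decomposition of Lyons and Zheng [18]. Counting the opportunities to visit a node, as in Lemma 5.2, is related to soft local times [19].

# Chapter 3. A size generalization bound for every length

Our main estimate says that a well-covered node has nearly its host output.

**Theorem 3.1 (Output bound).** In either setting, for every $M\ge1$ and $k\ge1$,
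$$\mathbb E\Big[\,|f_{G_M}(o)-f_G(o)|\;\mathbf 1\{K_M(o)\ge k\}\Big]\le\frac{C\,lB\Lambda}{\sqrt k}.$$

The constant does not depend on the host, its degrees, the width or $M$. Chapters 4 and 5 contain the proof. We first derive the consequences.

**Theorem 3.2 (Size generalization).** In either setting, for all finite $N\ge1$, all $N\le M\le\infty$, and all $\gamma>0$ and $k\ge1$,
$$L_{M,0}(f)\le L_{N,\gamma}(f)+\Pr[K_N(o)<k]+\frac{C\,lB\Lambda}{\gamma\sqrt k}.\tag{3.1}$$
Moreover,
$$\Pr[K_N(o)<k]\le\frac{1+kr}{N+1}.\tag{3.2}$$
In particular, for $0<\epsilon\le1$, any $N\ge Cr\,\epsilon^{-3}(1+lB\Lambda/\gamma)^2$ gives $L_{M,0}(f)\le L_{N,\gamma}(f)+\epsilon$ for every $M\ge N$.

*Proof.* Take a two-sided stationary walk, let $o$ be its position at time zero, and draw $U$ uniformly from $(0,1)$. Realize length $M$ by the window from $-\lfloor U(M+1)\rfloor$ to $M-\lfloor U(M+1)\rfloor$. These windows increase with $M$, so $K_M(o)\ge K_N(o)$ for finite $M$.

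Suppose the margin on $G_N$ exceeds $\gamma$ and the margin on $G_M$ is not positive. Then
$$|f_{G_N}(o)-f_G(o)|+|f_{G_M}(o)-f_G(o)|\ge\gamma/2.$$
Theorem 3.1 and Markov's inequality give (3.1).

For (3.2), note that $P(z,v)=s\,d_v\,a_v(z)$. Consider the visits to $v$ at times $t\ge1$ with $\sum_{i<t}a_v(X_i)<k$. Their expected number is at most $s\,d_vk$. Summing over $v$ and adding the visit at time zero gives $kr+1$.

The last claim follows with $k$ a large multiple of $(1+lB\Lambda/\gamma)^2/\epsilon^2$, since $r\ge1$. ∎

In the regular setting the coverage term can be estimated from the training walks alone. Given $m$ independent walks of length $N$, let $\hat L_{\gamma,k}(f)$ be the fraction of their positions that have margin at most $\gamma$ or coverage less than $k$.

**Corollary 3.2.1.** In either setting, fix $\gamma>0$, $k\ge1$, $m\ge8$ and a prior $\mathcal P$ on $l$-layer networks. With probability at least $1-\delta$, for all posteriors $\mathcal Q$ and all $M\ge N$,
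$$\mathbb E_{\mathcal Q}L_{M,0}\le\mathbb E_{\mathcal Q}\hat L_{\gamma,k}+\sqrt{\frac{D_{KL}(\mathcal Q\|\mathcal P)+\ln(2\sqrt m/\delta)}{2m}}+\frac{C\,lB\,\mathbb E_{\mathcal Q}\Lambda}{\gamma\sqrt k}.$$

*Proof.* The preceding proof gives (3.1) with its first two terms replaced by $\mathbb E\hat L_{\gamma,k}(f)$. For any $[0,1]$-valued loss and $m\ge8$, the PAC-Bayes theorem [20] with Pinsker's inequality bounds the posterior's expected loss by its empirical loss plus the displayed square root. ∎

To state the converse, let $G$ be $d$-regular, put $q=1-1/N$, and define
$$g_N(v)=d\sum_{t\ge0}q^tP^{t+2}(v,v).$$
Consider a sequence of regular hosts with training lengths $N$. We say that it *size-generalizes* if, for every fixed $l,B,\Lambda_0$ and $\gamma>0$,
$$\limsup\;\sup\big(L_{M,0}(f)-L_{N,\gamma}(f)\big)\le0.$$
The supremum is over features bounded by $B$, labels, $l$-layer networks with $\Lambda\le\Lambda_0$, and $N\le M\le\infty$.

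**Theorem 3.3 (Exact criterion).** In the regular setting, for any sequence of hosts of degree at least three and lengths $N\ge2$, the following are equivalent.

1. The sequence size-generalizes.
2. $K_N(o)\to\infty$ in probability.
3. $g_N(v)\to\infty$ in probability, for a uniformly random node $v$.

When they fail, the failure is witnessed by two-layer ReLU GCNs with constant labels.

Let $1=\rho_1>\rho_2\ge\cdots$ be the eigenvalues of $P$. The spectral theorem and $P^2(v,v)=1/d$ give
$$\frac{Nd}{n}\le g_N(v)\le\frac{Nd}{n}+\max\Big\{1,\frac1{1-\rho_2}\Big\}.$$
Thus $N/(n/d)\to\infty$ is sufficient on all regular hosts, and it is necessary when $\rho_2$ is bounded away from one. Expanders are the worst case.

# Chapter 4. Coverage of adjacent nodes

In this chapter $G$ is arbitrary. Put $\omega(z)=s\,d_z$ and $\langle\phi,\psi\rangle=\sum_z\omega(z)\phi(z)\psi(z)$. The measure $\omega a_v$ is the uniform distribution on $\mathcal N(v)$. For a scalar or vector function $\psi$ with $\sum\omega\psi=0$, define
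$$\sigma^2(\psi)=\langle\psi,(I-P)^{-1}\psi\rangle.$$

## 4.1 A spectral identity

**Lemma 4.1.** Let $(v,u)$ be a uniformly random directed edge. Let $|h|\le1$ and $\psi_v=a_v\cdot(h-Ph(v))$. Then
$$\mathbb E\,a_v(u)=1,\qquad\mathbb E\,\sigma^2(a_u-a_v)\le2,\qquad\mathbb E\,\sigma^2(\psi_v)\le10.$$

*Proof.* The first identity is the definition of $s$. Let $\xi_i$ be orthonormal eigenfunctions for the $\rho_i$. Then $\langle a_v,\xi_i\rangle=\rho_i\xi_i(v)$ and
$$\mathbb E(\xi_i(u)-\xi_i(v))^2=2(1-\rho_i)/r.\tag{4.1}$$
The spectral gaps therefore cancel:
$$\mathbb E\,\sigma^2(a_u-a_v)=\sum_{i\ge2}\frac{\rho_i^2}{1-\rho_i}\cdot\frac{2(1-\rho_i)}r\le2.$$

Next, $\langle\psi_v,\xi_i\rangle$ is the covariance of $h$ and $\xi_i$ on $\mathcal N(v)$. Its mean square is thus at most (4.1). Also $\mathbb E\langle\psi_v,\psi_v\rangle\le4\,\mathbb E\,a_v(u)=4$. Since $1/(1-\rho)\le2+\rho^2/(1-\rho)$, we obtain $\mathbb E\,\sigma^2(\psi_v)\le8+2$. ∎

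## 4.2 A maximal inequality

**Lemma 4.2.** Let $Y$ be a walk started uniformly in $\mathcal N(v)$, and put $A_t=\sum_{i\le t}a_v(Y_i)$. For $\lambda>0$, $F\ge0$ and $\sum\omega\psi=0$,
$$\mathbb E\sum_tF(Y_t)\mathbf 1\{A_t\le\lambda\}\le\lambda\sum_z\omega(z)F(z),\tag{4.2}$$
$$\mathbb E\sup_t\Big|\sum_{i\le t}\psi(Y_i)\Big|^2\mathbf 1\{A_t\le\lambda\}\lesssim\lambda\sigma^2(\psi).\tag{4.3}$$

*Proof.* Write $a=a_v$. Draw $\eta$ uniformly from $[0,a(Y_0)]$, and let $\tau$ be the first $t$ with $\eta+\sum_{i=1}^ta(Y_i)>\lambda$. Then $A_t\le\lambda$ implies $t<\tau$.

The weight $w(z)=\omega(z_0)\prod_iP(z_{i-1},z_i)$ of a path is invariant under reversal. The probability of following $z_0,\dots,z_t$ with $t<\tau$ is
$$w(z)\,\mathrm{Leb}\Big\{\eta\in[0,a(z_0)]:\eta+\sum_{i=1}^ta(z_i)\le\lambda\Big\}.$$
Reversing paths gives
$$\mathbb E\sum_{t<\tau}F(Y_t)=\sum_z\omega(z)F(z)\,\mathbb E_z\sum_t\mathrm{Leb}\Big\{\eta\in[0,a(Y_t)]:\eta+\sum_{i<t}a(Y_i)\le\lambda\Big\}.$$
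The inner terms are lengths of disjoint subintervals of $[0,\lambda]$. Hence
$$\mathbb E\sum_{t<\tau}F(Y_t)\le\lambda\sum\omega F.\tag{4.4}$$
This proves (4.2), and also $\mathbb E\tau<\infty$.

For $t\ge1$, the probability of following $z$ with $\tau=t$ is
$$w(z)\,\mathrm{Leb}\Big\{\eta\in[0,a(z_0)]:\lambda-\eta-\sum_{0<i<t}a(z_i)\in[0,a(z_t))\Big\}.$$
This is invariant under reversal of $z$. So $(Y_0,\dots,Y_\tau)$ has the same law as its reversal.

Let $\phi=(I-P)^{-1}\psi$, and consider the martingale
$$Z_t=\phi(Y_t)-\phi(Y_0)+\sum_{i<t}\psi(Y_i).$$
By (4.4) and Doob's inequality,
$$\mathbb E\max_{t\le\tau}|Z_t|^2\le4\lambda\langle\phi,(I-P^2)\phi\rangle\le8\lambda\sigma^2(\psi).$$
The same bound holds for the process $Z^*$ built from the reversed path. For $t<\tau$,
$$2\sum_{i\le t}\psi(Y_i)=Z_t+Z^*_\tau-Z^*_{\tau-t}+\psi(Y_0)+\psi(Y_t).$$
The squares of the last two terms are at most $\sum_{i<\tau}|\psi(Y_i)|^2$. By (4.4), this has mean at most $\lambda\langle\psi,\psi\rangle\le2\lambda\sigma^2(\psi)$. ∎

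## 4.3 Edges of the induced subgraph

An edge of $G_M$ may join two distant times of the walk. Its endpoints nevertheless tend to have similar coverage.

**Lemma 4.3.** For every $\lambda>0$,
$$\mathbb E\sum_v\sum_{u\sim v}c(v)c(u)a_v(u)\,\mathbf 1\{K(v)\le\lambda\}\min\{\lambda,|K(u)-K(v)|\}^2\lesssim T\lambda^2.$$

*Proof.* For a directed edge $(v,u)$ put $\psi=a_u-a_v$. For a walk $Y$, let $\Gamma$ be the supremum of $\min\{\lambda,|\sum_{i\le t}\psi(Y_i)|\}$ over those $t$ with $\sum_{i\le t}a_v(Y_i)\le\lambda$. An empty supremum is zero. We first show that, averaged over directed edges,
$$\mathbb E_v\Gamma^2+\mathbb E_u\Gamma^2\lesssim\lambda.\tag{4.5}$$

From either start, time zero contributes at most $\min\{\lambda,a_v(u)\}^2\le\lambda a_v(u)$, which has average $\lambda$. From $v$, Lemmas 4.1 and 4.2 bound the rest.

From $u$, apply (4.3) to $Y_1,Y_2,\dots$ with $a_u$ and level $3\lambda$. Let $\mathcal B=\{z:a_u(z)>\lambda\}$. Suppose the sum of $a_u$ crosses $3\lambda$ while the sum of $a_v$ is at most $\lambda$. Unless the crossing step lands in $\mathcal B$, the sum of $\psi$ exceeded $\lambda$ one step earlier. So the supremum in (4.3) dominates the remaining contribution to $\Gamma^2$, unless the walk enters $\mathcal B$ no later than the crossing.

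Let $p$ be the fraction of $\mathcal N(u)$ lying in $\mathcal B$. By (4.2) with $F=P\mathbf 1_{\mathcal B}$, the exception has probability at most $p+3\lambda\omega(\mathcal B)\le4p$. The average of $p$ is at most $1/\lambda$, by Lemma 4.1 and Markov's inequality. Since $\Gamma\le\lambda$, this proves (4.5).

Now expand $c(v)c(u)$ as a sum over times $i,j$ with $X_i=v$ and $X_j=u$. By reversal it suffices to treat $i<j$. The difference $K(u)-K(v)$ is the sum of $\psi(X_t)$ over the three stretches $[0,i]$, $(i,j]$ and $[j,M]$, plus $a_v(u)$. When $K(v)\le\lambda$, the sum of $a_v$ on each stretch is at most $\lambda$. We bound the four terms separately.

Given $X_i=v$, inequality (4.2) shows that
$$a_v(u)\sum_{j>i}\Pr\Big[X_j=u,\ \sum_{i<t\le j}a_v(X_t)\le\lambda\Big]\le\lambda\,\omega(u)a_v(u)=\frac\lambda{d_v}.$$
Given $v$ and $u$, the outer stretches are walks from these nodes, independent of the middle stretch. Together with the term $a_v(u)$, they contribute at most
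$$\frac\lambda{d_v}\big(\mathbb E_v\Gamma^2+\mathbb E_u\Gamma^2+\lambda a_v(u)\big).$$

A middle stretch $z$ has probability $w(z)a_v(z_0)$. Reversing it, and summing over its length, bounds its contribution by
$$\omega(u)a_v(u)\,\mathbb E_u\Big[\Gamma^2\sum_ta_v(Y_t)\mathbf 1\Big\{\sum_{t'\le t}a_v(Y_{t'})\le\lambda\Big\}\Big]\le\frac\lambda{d_v}\mathbb E_u\Gamma^2.$$
Finally sum over $u\sim v$, average over $v\sim\pi$, sum over $i$, and use (4.5). ∎

# Chapter 5. Proof of the output bound

Rescaling the layers lets us assume $B=1$ and $\alpha_j+\beta_j=1$. Write $h_j$ for the embeddings on $G$ and $h_j'$ for those on $G_M$. The functions $h_j$ are deterministic and satisfy $|h_j|\le1$. We will prove, for every $\lambda\ge1$, that
$$\mathbb E\sum_{v:\,\lambda\le K(v)\le2\lambda}c(v)\,|h'_l(v)-h_l(v)|\lesssim\frac{lT}{\sqrt\lambda}.\tag{5.1}$$
Summing over $\lambda=k,2k,4k,\dots$ then gives Theorem 3.1.

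## 5.1 Propagation of errors

**Lemma 5.1.** Let $Q$ be a finite Markov kernel, reversible with respect to $\nu>0$, and let
$$\mathcal E(\chi)=\tfrac12\sum_{v,u}\nu(v)Q(v,u)(\chi(u)-\chi(v))^2.$$
Suppose $\varepsilon_0=0$, $0\le\varepsilon_j\le2$, $\eta_j\ge0$ and
$$\varepsilon_j\le\alpha_j\varepsilon_{j-1}+\beta_j(Q\varepsilon_{j-1}+\eta_j).\tag{5.2}$$
If $A\subseteq U$, and $\chi$ equals $1$ on $A$ and $0$ outside $U$, then
$$\sum_A\nu\varepsilon_j\le\sum_{i\le j}\sum_U\nu\eta_i+2j\,\mathcal E(\chi).$$

*Proof.* Let $\chi^*$, with values in $[0,1]$, minimize $\mathcal E$ under the same constraints. Then $(Q-I)\chi^*$ is nonpositive on $A$, zero on $U\setminus A$, and nonnegative outside $U$. Its $\nu$-sum is zero, so its $\nu$-sum outside $U$ equals $\sum_A\nu(I-Q)\chi^*=\mathcal E(\chi^*)$. By reversibility,
$$\sum\nu\chi^*\varepsilon_j\le\sum\nu\chi^*\varepsilon_{j-1}+2\mathcal E(\chi^*)+\sum_U\nu\eta_j.$$
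The result follows by iteration. ∎

## 5.2 The weighted setting

On $R$ the aggregation matrix is $Q(v,u)=c(u)a_v(u)/K(v)$. It is reversible with respect to $\nu=cK$. The errors $\varepsilon_j=|h_j'-h_j|$ satisfy (5.2) with
$$\eta_j(v)=\frac1{K(v)}\Big|\sum_t\psi_v(X_t)\Big|,\qquad\psi_v=a_v\cdot(h_{j-1}-Ph_{j-1}(v)).$$

Let $A$ and $U$ be the visited nodes with $K$ in $[\lambda,2\lambda]$ and $[\lambda/2,4\lambda]$ respectively. Given $o=v$, each side of the walk starts uniformly in $\mathcal N(v)$. Lemmas 4.1 and 4.2 and Cauchy–Schwarz therefore give $\mathbb E\sum_U\nu\eta_j\lesssim T\sqrt\lambda$.

Take $\chi$ to be a piecewise linear function of $K$, with values in $[0,1]$ and slope $O(1/\lambda)$. Lemma 4.3 gives $\mathbb E\,\mathcal E(\chi)\lesssim T$. Since $\nu\ge\lambda c$ on $A$, Lemma 5.1 proves (5.1).

## 5.3 Distinct neighbours in a regular graph

For the rest of the chapter $G$ is $d$-regular. The GCN ignores repeated visits, so we need to control the *set* of visited neighbours.

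Put $\theta=1-1/d$ and $F(K)=1+d(1-\theta^K)$. The function $F$ is concave and increasing, and $F(K)\asymp\min\{K,d\}$ for $K\ge1$. For a deterministic function $h$ with $|h|\le1$, let $\bar h=\tilde L_Gh$ and define
$$\Delta_h(v)=\Bigg|\frac{h(v)+\sum_{u\in R\cap\mathcal N(v)}h(u)}{F(K(v))}-\bar h(v)\Bigg|,\qquad b(v)^2=\frac1d\sum_{u\sim v}\frac{(|K(u)-K(v)|+2)^2}{K(v)^2}.$$
We always have $\Delta_h\lesssim1$. For $v\in R$, the constant function gives $\Delta_1(v)=|D(v)/F(K(v))-1|$.

Let $\mu(v)=c(v)+K(v)/d$. Its total mass is $2T$, and $K\ge1$ wherever $\mu>0$.

**Lemma 5.2.** For every $k>0$,
$$\mathbb E\sum_v\mu(v)\,\mathbf 1\{K(v)\ge k\}\big(b(v)^2+\Delta_h(v)^2\big)\lesssim T/k.$$

*Proof.* We may assume $k\ge1$. The two parts of $\mu/T$ correspond to two experiments: $v=X_t$, or $v$ is a uniform neighbour of $X_t$. Here $t$ is uniform. In both experiments $v$ is uniform, and we abbreviate $K=K(v)$.

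In each experiment, $K(u)-K$ is, up to one term of size at most $1$, a sum of $a_u-a_v$ along two walks started uniformly in $\mathcal N(v)$. Lemmas 4.1 and 4.2 give $\mathbb E[K^2b^2;K\le\lambda]\lesssim\lambda$ for $\lambda\ge1$. A dyadic sum yields
$$\mathbb E[b^2;K\ge k]\lesssim1/k.\tag{5.3}$$

*A martingale.* Condition on $v$ and $t$. Reveal the walk one step at a time, first forwards from $X_t$ and then backwards. In the second experiment, begin with the step from $v$ to $X_t$. Every step goes from a known source to a uniform neighbour.

For $u\sim v$, call a step an *opportunity* for $u$ if its source is adjacent to $u$. Each opportunity hits $u$ with conditional probability $1/d$. Let $O(u)$ count the opportunities so far. At the end, $|O(u)-K(u)|\le2$.

For an integer $p\ge1$, put $W^p(u)=0$ if $u$ was hit during its first $p$ opportunities, and $W^p(u)=\theta^{(p-O(u))_+}$ otherwise. This is a martingale started at $\theta^p$. Consequently
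$$\Sigma_h^p=\sum_{u\sim v}h(u)(W^p(u)-\theta^p)$$
is a martingale started at zero.

Call $u$ active at a step if the step is one of its first $p$ opportunities and $u$ has not been hit. Only one node is hit per step, so the conditional variance of the increment of $\Sigma^p_h$ is at most
$$\frac1d\sum_{u\text{ active}}(W^p(u)/\theta)^2.$$
This is at most the increment of $\bar O=d^{-1}\sum_{u\sim v}O(u)$. Also, $u$ is active at opportunity $i+1$ with probability at most $\theta^i$. Hence
$$\mathbb E|\Sigma_h^p|^2\le\sum_{i<p}\theta^{2p-i-2}\le p\,\theta^{p-1}.\tag{5.4}$$

*Comparison with the visited set.* All quantities now take their final values. Let $J(u)=\mathbf 1\{u\notin R\}$. Direct expansion gives
$$F(K)\Delta_h(v)=\Big|\sum_{u\sim v}h(u)(J(u)-\theta^K)-\theta^K(h(v)-\bar h(v))\Big|.$$
Here $\theta^K/F(K)\lesssim1/K\le b$.

Put $j=\lfloor K/d\rfloor$, $p=(j+2)d$ and $I(u)=\mathbf 1\{W^p(u)>0\}$. Then $\theta^{K-p}\le16$ and
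$$|J(u)-\theta^{K-p}W^p(u)|\lesssim I(u)\min\{1,|O(u)-K|/d\}.$$
Indeed, if $O(u)\le p$, the left side is $J(u)|1-\theta^{K-O(u)}|$. If $O(u)>p$, then $J(u)\le W^p(u)=I(u)$ and $O(u)-K>d$. Therefore
$$\Delta_h\lesssim b+\frac{|\Sigma_h^p|+V}{\min\{K,d\}},\qquad V=\sum_{u\sim v}I(u)\min\{1,|O(u)-K|/d\}.\tag{5.5}$$

*The case $K<d$.* Here $V\le Kb$ and $p=2d$. Consider the event $\lambda\le K<2\lambda$. If $\bar O>4\lambda$, then $b\ge1$, so $\Delta_h\lesssim b$. Otherwise $\Sigma_h^{2d}$ equals the martingale stopped just before $\bar O$ exceeds $4\lambda$. This is a stopping time because each source is known in advance, and the stopped martingale has second moment at most $4\lambda$. Its contribution to $\mathbb E\Delta_h^2$ is $O(1/\lambda)$. Sum over $\lambda=2^ik$ and use (5.3).

*The case $j\ge1$.* Put $p'=\lceil jd/2\rceil$ and $b_u=\min\{1,|O(u)-K|/K\}$. Let $\bar b^2$ be the average of $b_u^2$ over $u\sim v$, so that $\bar b\le\min\{1,b\}$.

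If $O(u)<p'$, then $b_u\ge1/2$. Otherwise the term of $V$ indexed by $u$ is at most $2j\,b_uW^{p'}(u)$. Cauchy–Schwarz gives
$$V/d\le2\bar b+2j\,\bar b\sqrt{\theta^{p'}+|\Sigma_1^{p'}|/d}.$$
Since $j^2\theta^{p'}\lesssim1$ and $\bar b^4\le b^2$, inequality (5.5) implies
$$\Delta_h^2\lesssim b^2+d^{-2}\big(|\Sigma_h^p|^2+j^4|\Sigma_1^{p'}|^2\big).$$
For each fixed $j$, (5.4) bounds the mean of the last term by $Cj^5e^{-j/2}/d$. The event $K\ge k$ only involves those $j$ with $1/d<(j+1)/k$. Summing over them gives $O(1/k)$. ∎

## 5.4 The GCN on the induced subgraph

Let $Q$ be the random walk on $G_M$ with a loop added at each node. It is reversible with respect to $D$, and $\tilde L_{G_M}=D^{1/2}QD^{-1/2}$. Induction gives $|h'_j(v)|\le\sqrt{D(v)}$, as in [1, Lemma 9.3]. Thus $\varepsilon_j=|h_j'-h_j|/\sqrt D$ is at most $2$. It satisfies (5.2) with
$$\eta_j=\delta_j/\sqrt D,\qquad\delta_j=|\tilde L_{G_M}h_{j-1}-\tilde L_Gh_{j-1}|.$$

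Fix $\lambda\ge1$ and put $\kappa=\min\{\lambda,d\}$. Call a visited node *good* if $D(v)\ge F(K(v))/2$. For $i=0,1,2$, let $U_i$ be the set of good nodes with $2^{-i}\lambda\le K\le2^{i+1}\lambda$. Let $\mathcal W$ be the set of visited nodes with $\lambda/8\le K\le16\lambda$.

On $U_2$ we have $D\asymp\kappa$. On $\mathcal W$ we have $D\lesssim\kappa$ and $\lambda/\kappa\lesssim\mu\lesssim c+\lambda/\kappa$.

For $v\in U_2$ and a visited neighbour $u$, define
$$z(v,u)=\min\Big\{1,\frac{|K(u)-K(v)|}\lambda\Big\}+\Delta_1(v)+\Delta_1(u)\mathbf 1\{u\in\mathcal W\},\qquad Z(v)=\frac1\kappa\sum_{u\in R\cap\mathcal N(v)}z(v,u)^2.$$

**Claim 5.1.** $\mathbb E\sum_{U_2}\mu Z\lesssim T/\lambda$.

*Proof.* We treat the three terms of $z$ in turn. When $\lambda\le d$, we have $\mu\lesssim c$, and Lemma 4.3 at level $16\lambda$ bounds the first term. When $\lambda>d$, that term contributes $O(b(v)^2)$ to $Z(v)$, and Lemma 5.2 applies. The second term is also covered by Lemma 5.2. For the third, exchange the sums and apply Lemma 5.2 at $u\in\mathcal W$, using
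$$\sum_{v\in U_2\cap\mathcal N(u)}\frac{\mu(v)}\kappa\lesssim\frac{K(u)+D(u)\lambda/\kappa}\kappa\lesssim\frac\lambda\kappa\lesssim\mu(u).\qquad∎$$

**Claim 5.2.** $\mathbb E\sum_{U_2}\mu\delta_j\lesssim T/\sqrt\lambda$.

*Proof.* Write $h=h_{j-1}$. At a good node, $|Qh-\bar h|\le2(\Delta_h+\Delta_1)$. Moreover,
$$|\tilde L_{G_M}h-Qh|(v)\le\frac1{D(v)}\sum_{u\in R\cap\mathcal N(v)}\Big|\sqrt{D(v)/D(u)}-1\Big|.$$
If $z(v,u)\le1/16$, then $u\in\mathcal W$ and $K(u)/K(v)=1+O(z)$. Concavity of $F$ then shows that the summand is $O(z)$. Otherwise the summand is $O(\sqrt\kappa)$, and hence $O(\sqrt\kappa\,z^2)$.

Using $x\le\lambda^{-1/2}+\sqrt\lambda\,x^2$ and $\kappa\le\lambda$, we obtain
$$\delta_j\lesssim\lambda^{-1/2}+\sqrt\lambda\,(\Delta_h^2+\Delta_1^2+Z)\quad\text{on }U_2.$$
Lemma 5.2 and Claim 5.1 finish the proof. ∎

Now choose a $(4/\lambda)$-Lipschitz function $\chi_0$ with values in $[0,1]$, equal to $1$ on $[\lambda/2,4\lambda]$ and to $0$ outside $[\lambda/4,8\lambda]$. Put $\chi=\chi_0(K)\mathbf 1_{\text{good}}$. A visited node that is not good has $\Delta_1>1/2$. Hence $|\chi(u)-\chi(v)|\lesssim z(v,u)$ on edges with $v\in U_2$, and $\mathcal E(\chi)\lesssim\kappa\sum_{U_2}Z$. Lemma 5.1 gives, for $j\le l$,
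$$\sum_{U_1}D\varepsilon_j\lesssim\sqrt\kappa\sum_{i\le l}\sum_{U_2}\delta_i+l\kappa\sum_{U_2}Z.\tag{5.6}$$

It remains to replace the weight $D$ by $c$. Every visit to $u$, except possibly the last, is followed by a visit to $\mathcal N(u)$. So $c(u)+K(u)\le3K(u)$ on $R$. Also, an edge from $U_0$ to $R\setminus U_1$ has $z\ge1/2$. These two facts give
$$\sum_{U_0}c\,Q\varepsilon_j\lesssim\frac\lambda{\kappa^2}\sum_{U_1}D\varepsilon_j+\sum_{U_0}cZ.\tag{5.7}$$

Unrolling the $\alpha$-terms in (5.2) bounds $\varepsilon_l$ by a combination of the functions $Q\varepsilon_{j-1}+\eta_j$, with nonnegative coefficients summing to at most one. Combine this with (5.6) and (5.7), multiply by $\sqrt\kappa$, and use $\lambda/\kappa\lesssim\mu$. We get
$$\sum_{U_0}c\,|h'_l-h_l|\lesssim\sum_{i\le l}\sum_{U_2}\mu\delta_i+l\sqrt\kappa\sum_{U_2}\mu Z.$$
By the two claims, this has mean $O(lT/\sqrt\lambda)$.

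Finally, a node in (5.1) that is not good has error $O(\sqrt\kappa)$, which is $O(\sqrt\kappa\,\Delta_1^2)$. By Lemma 5.2, these nodes contribute $O(T/\sqrt\lambda)$. This proves (5.1), and with it Theorem 3.1. ∎

# Chapter 6. The spectral criterion

We now prove Theorem 3.3. Theorem 3.2 shows that condition 2 implies condition 1. We show that 3 implies 2, and that 1 fails whenever 3 does.

## 6.1 From the spectrum to coverage

Start a walk uniformly in $A=\mathcal N(v)$, and kill it before each step with probability $1/N$. Let $K^*$ count its visits to $A$, including time zero. Then $\mathbb EK^*=g_N(v)$, which we abbreviate to $g$. Put $e(v)=\Pr[K^*=1]$.

The kernel of successive visits to $A$ is symmetric and substochastic. So the law of each visit is dominated by the uniform law, and
$$\Pr[K^*=j]\le e(v)\quad\text{for all }j\ge1.\tag{6.1}$$

**Lemma 6.1.** For a uniformly random $v$, $\mathbb E[g_N(v)e(v)]\le20$.

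*Proof.* Let $\mathcal G=(I-qP)^{-1}$ and $w_v=d^{-1/2}\mathcal G^{1/2}\mathbf 1_{\mathcal N(v)}$, so that $|w_v|^2=g$. Over a uniform directed edge,
$$\mathbb E|w_z-w_v|^2=\frac{2d}n\sum_i\frac{\rho_i^2(1-\rho_i)}{1-q\rho_i}\le4.$$

Let $p_z$ be the probability that the killed walk from $z\in A$ never returns to $A$. Then $e(v)$ is the average of $p_z$. Decomposing at the last visit to $A$, and summing over starting points in $A$, gives
$$\sum_{z\in A}(\mathcal G\mathbf 1_A)(z)\,p_z=d.$$
Furthermore $(\mathcal G\mathbf 1_A)(z)\ge q(P\mathcal G\mathbf 1_A)(z)=q\,w_z\cdot w_v$. This is at least $g/4$ whenever $|w_z-w_v|^2\le g/4$. Bounding $p_z$ by $1$ for the remaining $z$, we obtain
$$g\,e(v)\le4+\frac4d\sum_{z\sim v}|w_z-w_v|^2.$$
Averaging over $v$ completes the proof. ∎

At least $N/2$ positions of the training walk lie on one side of $o$. An independent killing time falls within that side with probability at least $1-e^{-1/2}>1/3$. Hence (6.1) gives $\Pr[K_N(o)<k\mid o=v]\le3k\,e(v)$. For every $g_0>0$, Lemma 6.1 now yields
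$$\Pr[K_N(o)<k]\le\Pr[g_N(v)<g_0]+60k/g_0.$$
Thus condition 3 implies condition 2.

## 6.2 Failure without coverage

**Lemma 6.2.** For each integer $k\ge2$ there is $\gamma_k>0$ with the following property. Every $d$-regular host with $d\ge k$ has features with $B=\sqrt2$, constant labels, and a two-layer ReLU GCN with $\Lambda\le3$, such that
$$L_{\infty,0}(f)=1,\qquad L_{N,\gamma_k}(f)\le\Pr[D(o)>k].$$

*Proof.* Give every node the first of two labels, and let $x_v=(\mathbf e_v,1)\in\mathbb R^{n+1}$. Aggregation at $v$ produces $(a,\|a\|_1)$, where $a$ is row $v$ of $\tilde L_H$. Let $t$ be the midpoint of $[(k+1)^{-1/2},k^{-1/2}]$, and let $\eta$ be half the length of this interval.

Take $p$ hidden units $(\zeta_i\cdot a)_+/\sqrt p$, with independent standard Gaussian vectors $\zeta_i$, and one more unit carrying $\|a\|_1$. The linear output layer computes
$$\Big(\frac{\sqrt{2\pi}}p\sum_i(\zeta_i\cdot a)_+,\ \ t\|a\|_1\Big).$$
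As $p\to\infty$, the first layer's norm tends to $1$, and the first output tends to $|a|$ uniformly on the unit sphere. Fix a realization with $\Lambda\le3$ and error at most $\eta|a|/2$.

If $D(v)\le k$, then $|a|\ge\|a\|_1/\sqrt k$ and $\|a\|_1\ge1/k$. So the margin exceeds $\gamma_k=\eta/(4k)$. On $G$ we have $|a|=\|a\|_1/\sqrt{d+1}$, so the margin is negative at every node. ∎

Suppose condition 3 fails. Along a subsequence, a fixed positive fraction of nodes satisfy $g_N(v)\le g_0$ for some constant $g_0\ge1$. By Lemma 6.2, it suffices to find a fixed $k\le d$ for which $\Pr[D(o)\le k]$ stays bounded away from zero. Passing to a further subsequence leaves three cases.

*The degree tends to infinity.* Since $q^{N-1}\ge1/e$,
$$\mathbb E[K_N(o)\mid o=v]\le2d\sum_{t=0}^{N-1}P^{t+2}(v,v)\le6g_N(v).$$
Markov's inequality and $D\le1+K$ give the claim with $k=1+\lceil12g_0\rceil$.

*Both $d$ and $N$ are constant.* With probability at least $d^{-N}$ the walk stays on one edge, and then $D(o)=2$.

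*The degree is constant and $N\to\infty$.* Fix $v$ with $g_N(v)\le g_0$. Let $E_t$ be the probability that an unkilled walk, started uniformly in $A=\mathcal N(v)$, avoids $A$ for the next $t$ steps.

Inequality (6.1) gives $\mathbb EK^*\ge1/(2e(v))$, so $e(v)\ge2\delta$ with $\delta=1/(4g_0)$. Also $e(v)\le t/N+E_t$. Hence $E_t\ge\delta$ for $t\le\delta N$.

Let $P'$ be the restriction of $P$ to the complement of $A$. For $t\ge1$, the spectral theorem gives
$$E_t=\frac1d\mathbf 1^\top(I-P')P'^{\,t-1}\mathbf 1=\int x^{t-1}\,d\nu(x),$$
where $\nu$ is a positive measure on $[-1,1]$ of mass $E_1\le1$. For large $N$, choose $i$ with $\delta N/2\le2i\le\delta N-1$, and put $j=\lceil2/\delta\rceil$. By Jensen's inequality,
$$E_N\ge E_{2ij+1}\ge E_{2i+1}^{\,j}\ge\delta^j.$$
Given $o=v$ and its time, the two sides of the walk are independent. So with probability at least $\delta^{2j}$, each visits $A$ at most once, and then $D(o)\le3\le d$.

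This proves Theorem 3.3. ∎

## 6.3 Discussion

- **Homophily.** The labels play no role in Theorem 3.2, and the counterexamples have constant labels. Homophily is therefore neither necessary nor sufficient for a fixed network to transfer.
- **Graph-level prediction.** Suppose a subgraph is labelled by its most visited class, and we predict by a visit-weighted vote of the node outputs. By Markov's inequality, the probability that this class leads by more than a fraction $\eta$ of the visits and the vote is still wrong is at most $2L_{M,0}/\eta$.
- **Restrictions.** Our loss weights nodes by their visits; we do not treat the uniform average over distinct visited nodes. Sum aggregation is not covered. On irregular hosts the network uses visit counts and host degrees, and we prove sufficiency only. The converse concerns the worst bounded network, so a particular network may transfer without high coverage. The absolute constants have not been optimized.

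# Chapter 7. Conclusion

For node classification with the networks of Section 1.2, size generalization from random-walk subgraphs is controlled by how often the training walk visits the neighbourhoods of its own nodes. High coverage gives one bound for all larger test sizes, including the whole host. On regular hosts of degree at least three, coverage is also necessary for a guarantee over all bounded networks, and $g_N$ expresses the condition in spectral terms. The corresponding criterion for the unweighted GCN on irregular hosts remains open.
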